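# Nearly Sharp Lower Bounds for Solving T-Monotone Variational Inequalities by Subproblems of Limited Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yang bound the number of active set iterations for variational inequalities with T-monotone operators, but each iteration solves a nonlinear problem whose cost is not counted. We study how fast any method can converge when its subproblems are limited in size. The operator is strongly T-monotone with condition number $\kappa\ge2$ on $\mathbb R^n$. In each round, a randomized method may evaluate the operator and its derivatives, perform partial relaxation sweeps, and solve exactly any prescribed number of subproblems with at most $\theta n$ unknowns each. For $\theta\le1-1/\kappa$ and sufficiently large $n$, the optimal worst-case number of rounds for expected relative error $\varepsilon\le1/4$ is $(1-\theta)\kappa\ln(1/\varepsilon)$, up to a factor $O(\ln\kappa)$. On a contractive subclass, the projected Jacobi method is exactly optimal in the limit of high dimension and small $\theta$. In every fixed dimension, deterministic methods that only evaluate the operator and its derivatives need $\Omega(\min\{\kappa,n/\ln n\}\ln(1/\varepsilon))$ evaluations for small $\varepsilon$.

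## 1. Introduction

Variational inequalities with T-monotone operators arise from obstacle problems that satisfy a maximum principle. They are commonly solved by projected successive overrelaxation (PSOR), Schwarz methods, or active set methods. Building on [2, 3], He and Yang [1] give a bound of $n+1$ iterations for Howard's algorithm with $n$ unknowns and relate that algorithm to the primal-dual active set method. Each iteration solves a nonlinear subproblem exactly, and this cost matters. In their largest experiment, the active set method takes 27 iterations against 267 for PSOR, yet it runs longer. It is therefore natural to ask how much can be gained by solving subproblems that are smaller than the original problem.

We briefly recall some related work. Monotone convergence of nonlinear relaxation is classical [4]. Papadopoulos and Hintermüller [5] study the growth of active set iteration counts under mesh refinement. Goyal and Grand-Clément [6] use a chain to prove a lower bound for value iteration and other methods whose iterates lie in the span of past residuals. An affine chain cannot give a lower bound for Newton-type methods, since one Jacobian reveals it completely.

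Two lines of work give lower bounds without a span restriction. The first treats monotone operators and Euclidean contractions. It hides a chain by an orthogonal change of variables, chosen adversarially [7–9] or at random [10, 11]. Such a change of variables destroys T-monotonicity. The second treats order-preserving maps on lattices [12, 13], where no Euclidean monotonicity is imposed. Neither line decides whether the maximum principle and Euclidean monotonicity together permit acceleration, as symmetry does.

In this paper, we construct hard operators with both properties. Let $\kappa\ge2$ be the condition number of Definition 1, and let $q=1-1/\kappa$. The results are as follows.

1. Suppose that subproblems have at most $\theta n$ unknowns, where $\theta\le1-1/\kappa$, and that $n$ is large. The optimal number $k$ of rounds for expected relative error $\varepsilon\le1/4$ satisfies
$$
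\frac{(1-\theta)\kappa\ln(1/\varepsilon)}{16\ln(16\kappa)}\le k\le\bigl\lceil 8(1-\theta)\kappa\ln(1/\varepsilon)\bigr\rceil .\tag{1}
$$
Thus solving exactly for 99% of the unknowns in each round saves at most a factor $O(\ln\kappa)$ over the projected Jacobi method in the worst case.
2. On a contractive subclass, the best relative error after $k$ rounds tends to exactly $q^k$ as $n\to\infty$ and then $\theta\to0$. The projected Jacobi method attains this value.
3. For every $n\ge2$ and every $k$, a deterministic method using $k$ evaluations of the operator and its derivatives has worst-case relative error at least $q^k(576n^{5/2})^{-1-k/(n-1)}$.

To our knowledge, these are the first lower bounds of this kind for T-monotone operators. Several ingredients have earlier sources. Random hidden blocks are used in lower bounds for parallel submodular minimization [14, 15]. Resisting oracles and the nesting of hard instances go back to [7], and fixed points of comparator networks are studied in [16]. The proof of our upper bound is in the spirit of the sampling lemma [17].

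Section 2 introduces the problem. Section 3 defines the methods and proves the upper bound. Sections 4 and 5 prove the lower bounds in high and in fixed dimension, and Section 6 concludes.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$. Inequalities, maxima, and minima of vectors are componentwise, and $v^+=\max\{v,0\}$. The norm $\|\cdot\|$ is Euclidean. We write $\mathbf 1_I$ for the indicator vector of $I\subseteq N$, $\mathbf 1=\mathbf 1_N$, and $e_i=\mathbf 1_{\{i\}}$. The vector $v_I$ agrees with $v$ on $I$ and vanishes elsewhere. A *box* $X$ is a product of nonempty closed intervals $X_j$, possibly unbounded, and $P_X$ is the projection onto it. A map is *isotone* if it preserves the order. Throughout,
$$
\kappa\ge2,\qquad q=1-1/\kappa,\qquad G(x)=x-f(x).
$$

**Definition 1.** The class $\mathcal T_\kappa$ consists of the continuous operators $f:\mathbb R^n\to\mathbb R^n$ such that, for all $v,w\in\mathbb R^n$, $i\in N$, and $t\ge0$,
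$$
\langle f(v)-f(w),(v-w)^+\rangle\ge\kappa^{-1}\|(v-w)^+\|^2,\tag{2}
$$
$$
f_i(v+te_i)-f_i(v)\le t.\tag{3}
$$
The class $\mathcal C_\kappa$ consists of the operators for which $G$ is isotone and $q$-Lipschitz.

Condition (2) is a quantitative form of the strict T-monotonicity in [1]. Condition (3) fixes the scale: an operator with modulus $\mu$ and diagonal slopes at most $L$ belongs to $\mathcal T_{L/\mu}$ after division by $L$.

**Problem 2.** Given $f\in\mathcal T_\kappa$ and $K=\{v:\phi\le v\le\psi\}$ with $\phi\le\psi$ in $\mathbb R^n$, find $x^*\in K$ such that
$$
\langle f(x^*),v-x^*\rangle\ge0\qquad\forall v\in K.\tag{4}
$$

The *relative error* of $\hat x$ is $\|\hat x-x^*\|/\|\phi-x^*\|$. All lower bounds use $K=[0,1]^n$.

Adding (2) for $(v,w)$ and $(w,v)$ shows that $f$ is strongly monotone. Hence the variational inequality has a unique solution on every box $X$ [18]. This solution is the unique fixed point of $P_XG$.

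**Lemma 3.** *If $f\in\mathcal T_\kappa$, then $G$ is isotone. Moreover, $\mathcal C_\kappa\subseteq\mathcal T_\kappa$.*

*Proof.* For $i\ne j$ and $\delta,t>0$, inequality (2) gives $f_i(x+\delta e_i)\ge f_i(x+te_j)$. Letting $\delta\to0$ shows that $G_i$ is nondecreasing in $x_j$. By (3), it is also nondecreasing in $x_i$.

If $f\in\mathcal C_\kappa$, then (3) follows from isotonicity. With $u=(v-w)^+$ we have
$$
\langle G(v)-G(w),u\rangle\le\langle G(w+u)-G(w),u\rangle\le q\|u\|^2,
$$
which gives (2). ∎

**Lemma 4.** *Let $f\in\mathcal T_\kappa$, and let $z$ solve the variational inequality on a box $X$. If $x\in X$ and $x\le P_XG(x)$, then $x\le z$.*

*Proof.* Suppose that $x_j>z_j$. Then $x_j$ is not the lower endpoint of $X_j$, so $f_j(x)\le0$. Also, $z_j$ is not the upper endpoint, so $f_j(z)\ge0$. Hence $\langle f(x)-f(z),(x-z)^+\rangle\le0$, and (2) gives $(x-z)^+=0$. ∎

We also use Hoeffding's inequality for sampling without replacement [19]. If $b$ numbers are drawn from a finite population in $[0,R]$, their mean exceeds the population mean by $\eta R$ or more with probability at most $e^{-2b\eta^2}$.

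## 3. Methods with Subproblems of Limited Size

**Definition 5.** Let $0\le\theta<1$. A *query* has one of the following two forms.

- **Subproblem.** Choose a box $X$. Set $\omega_j=0$ if $X_j$ is a point and $\omega_j=1$ otherwise. The result $z$ is the solution of the variational inequality on $X$.
- **Sweep.** Choose $x\in K$, an ordering of $N$, and parameters $\omega_j\in[0,2]$. The result $z$ is obtained by performing, once for each $j$ and in the chosen order,
$$
x_j\leftarrow P_{[\phi_j,\psi_j]}\bigl(x_j-\omega_jf_j(x)\bigr).
$$

In both cases we require $\sum_j\omega_j\le\theta n$. The *answer* consists of $z$ and the germ of $f$ at $z$, that is, the class of operators that coincide with $f$ near $z$. In particular, it determines $f(z)$ and all classical or generalized derivatives at $z$.

A *$(\theta,Q)$-method* submits at most $Q$ queries in each round and finally returns a point $\hat x\in\mathbb R^n$. Its choices may depend arbitrarily on $n$, $\kappa$, $K$, a random seed, and the answers from earlier rounds.

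**Remark 6.** A box consisting of one point gives an evaluation of $f$ and its derivatives. Hence Jacobi and semismooth Newton steps are covered with $\theta=0$, and all linear algebra is free. For $n\ge16$, a full PSOR sweep of the above form takes at most five rounds with $\theta=1/2$. A Schwarz subdomain problem is one query if it has at most $\theta n$ unknowns. The same holds for the subproblems of Algorithms 1 and 2 in [1] whenever at most $\theta n$ components are left unfixed. A larger subproblem is charged the rounds used by its inner solver.

The upper bound in (1) comes from the following method. For $p=0$ it is the projected Jacobi method $x^{k+1}=P_K(x^k-f(x^k))$, with the diagonal scaled as in (3).

> **Algorithm 1: The random subproblem method.**
>
> *Step 1.* Choose $p\in[0,1)$. Set $x^0=\phi$ and $k=0$.
>
> *Step 2.* Put each index into $I$ independently with probability $p$.
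>
> *Step 3.* Let $z$ solve the variational inequality on $\{v\in K:v_j=x_j^k\text{ for }j\notin I\}$.
>
> *Step 4.* Set $x^{k+1}=P_KG(z)$, increase $k$ by one, and return to Step 2.

**Theorem 7.** *For $f\in\mathcal T_\kappa$, Algorithm 1 satisfies $x^k\le x^{k+1}\le x^*$ and*
$$
\mathbb E\|x^k-x^*\|^2\le\Bigl(1-\frac1{1+(1-p)(\kappa-1)}\Bigr)^k\|\phi-x^*\|^2.\tag{5}
$$
*If $f\in\mathcal C_\kappa$ and $p=0$, then $\|x^k-x^*\|\le q^k\|\phi-x^*\|$.*

*Proof.* The last statement is the contraction principle. For the others, let $H=P_KG$, and call $x\in K$ a subsolution if $x\le H(x)$. The point $\phi$ is a subsolution, $H$ preserves subsolutions, and every subsolution lies below $x^*$ by Lemma 4.

Fix a subsolution $x=x^k$, and denote the result of Step 3 by $z^I$. Lemma 4 gives $x\le z^I$. On $I$ we have $z^I_j=H_j(z^I)$, and off $I$ we have $z^I_j=x_j\le H_j(x)\le H_j(z^I)$. Thus $z^I$ is a subsolution. This proves the monotonicity of the iterates, and Lemma 4 also gives $z^I\le z^J$ whenever $I\subseteq J$.

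Put $u=x^*-z^I$ and $v=x^*-H(z^I)$. Then $0\le v\le u$ and $v\le G(x^*)-G(z^I)$. By (2),
$$
\|v\|^2\le\langle G(x^*)-G(z^I),u\rangle\le q\|u\|^2
=q\bigl(\|(x^*-x)_{N\setminus I}\|^2+\|v_I\|^2\bigr).\tag{6}
$$
Each $v_j^2$ is a nonincreasing function of $I$. Conditioning on $I\setminus\{j\}$ and summing over $j$ therefore gives $\mathbb E\|v_I\|^2\le p\,\mathbb E\|v\|^2$. Taking expectations in (6), we obtain
$$
\mathbb E\|v\|^2\le\frac{q(1-p)}{1-qp}\|x^*-x\|^2.
$$
This is the factor in (5). ∎

## 4. Lower Bounds in High Dimension

We hide a chain of small blocks among many other indices. Each block responds to its predecessor only if that predecessor stands above the global mean. Otherwise, the block behaves exactly like the indices outside the chain.

Fix integers $k\ge0$ and $Q\ge1$, and numbers $0<\tau\le1/4$ and $0\le\theta<1-\tau$. Put
$$
r=q(1-\tau),\qquad\lambda=r(1-\tau),\qquad h_l=\lambda^l.
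$$
Let $d$ and $M$ be the least positive integers such that
$$
\Bigl(\frac{\theta}{1-\tau}\Bigr)^d\le\frac\tau2,\qquad\lambda^M\le\tau\lambda^{dk}.\tag{7}
$$
In particular, $M>dk$. Define the block size $b$, and assume that $n$ is large, as follows:
$$
b=\Bigl\lceil\frac{128}{\tau^2}\ln\frac{QM^2(n+2)}{\tau}\Bigr\rceil,
\qquad \rho:=\frac{Mb}{n}\le\frac{\tau h_M}{32}.\tag{8}
$$
The inequality holds for all sufficiently large $n$, and it implies $\rho\le\tau^2$.

Choose disjoint sets $B_1,\dots,B_M\subset N$ of size $b$ uniformly at random. Define
$$
s(x)=\frac1n\sum_{j\in N}x_j^+-\rho,\qquad a_0(x)=1,\qquad
a_l(x)=\frac1b\sum_{j\in B_l}\min\{x_j^+,h_l\},
$$
$$
E_l(x)=r\bigl(a_{l-1}(x)-\tau h_{l-1}-s(x)\bigr)^+,\qquad
G^m(x)=r\,s(x)\mathbf 1+\sum_{l=1}^mE_l(x)\mathbf 1_{B_l}.\tag{9}
$$
The hard operator is $f(x)=x-G^M(x)$. The truncated map $G^m$ depends only on $B_1,\dots,B_m$. Since $-s\le\rho\le\tau h_{l-1}$, we have
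$$
0\le E_l\le rh_{l-1}\le\tfrac43h_l.\tag{10}
$$

**Lemma 8.** *Every $G^m$ is isotone and $q$-Lipschitz. The solution of (4) for $f$ on $[0,1]^n$ is*
$$
x^*=\sum_{l=1}^Mh_l\mathbf 1_{B_l}.
$$

*Proof.* Each component of $G^m$ is either $rs$ or $r\max\{s,a_{l-1}-\tau h_{l-1}\}$, so it is isotone. Let $S=\bigcup_lB_l$ and $u=x-x'$. The Cauchy–Schwarz inequality gives
$$
\sqrt n\,|s(x)-s(x')|\le\|u_{N\setminus S}\|+\tau\|u_S\|,\qquad
\sqrt b\,|a_l(x)-a_l(x')|\le\|u_{B_l}\|.
$$
Consequently,
$$
\|G^m(x)-G^m(x')\|^2\le r^2\bigl[(\|u_{N\setminus S}\|+\tau\|u_S\|)^2+\|u_S\|^2\bigr]
\le r^2(1+\tau)^2\|u\|^2,
$$
and $r(1+\tau)\le q$.

At the stated point, $s(x^*)<0$ and $a_l(x^*)=h_l$. Thus $G^M_j(x^*)=h_l$ on $B_l$, and $G^M_j(x^*)<0$ off $S$. Hence $P_KG^M(x^*)=x^*$. ∎

The *trajectory* of a subproblem query is its result. The trajectory of a sweep is the sequence of its $n+1$ successive points. Call a query *$m$-typical* if, for every $m<l\le M$ and every point $\bar x$ of its trajectory under $G^m$,
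$$
\frac1b\sum_{j\in B_l}\omega_j\le\theta+\frac\tau5,\qquad
a_l(\bar x)\le s(\bar x)+\frac{\tau h_l}5.\tag{11}
$$

**Lemma 9.** *A query determined by $B_1,\dots,B_m$ fails to be $m$-typical with probability at most $\tau/(QM)$.*

*Proof.* Condition on $B_1,\dots,B_m$. This fixes the query and its trajectory under $G^m$. Each later block is a uniform $b$-subset of $U=N\setminus(B_1\cup\dots\cup B_m)$.

Since $|U|\ge(1-\rho)n$, the mean over $U$ of numbers in $[0,R]$ exceeds their mean over $N$ by at most $\rho R$. By (8), the expectations of the two left sides in (11) are therefore at most
$$
\theta+2\rho\le\theta+\frac\tau{16}
\qquad\text{and}\qquad
s(\bar x)+2\rho\le s(\bar x)+\frac{\tau h_l}{16}.
$$
A violation requires a deviation of more than $\tau/8$ for a population in $[0,2]$, or of more than $\tau h_l/8$ for a population in $[0,h_l]$. By Hoeffding's inequality, each has probability at most $e^{-b\tau^2/128}$. There are at most $M(n+2)$ conditions, and the choice of $b$ completes the proof. ∎

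The next lemma shows that a typical query, even an exact nonlinear solve, reveals at most $d$ new blocks.

**Lemma 10.** *If $m+d\le M$, an $m$-typical query has the same answer under $G^M$ as under $G^{m+d}$.*

*Proof.* Let $x$ and $\bar x$ be corresponding points of the trajectories under $G^M$ and $G^m$. Let $w_l$ be the maximum of $E_l$ on the former trajectory. We first show that $x\ge\bar x$ and
$$
x_j-\bar x_j\le\omega_j\bigl(s(x)-s(\bar x)+w_l\bigr)\qquad(j\in B_l,\ l>m).\tag{12}
$$

For a subproblem, $\bar x=P_XG^m(\bar x)\le P_XG^M(\bar x)$, so Lemma 4 gives $x\ge\bar x$. For $j\in B_l$ with $l>m$,
$$
G^M_j(x)-G^m_j(\bar x)=r\bigl(s(x)-s(\bar x)\bigr)+E_l(x).\tag{13}
$$
Projection onto $X_j$ is constant if $\omega_j=0$ and is 1-Lipschitz otherwise. This proves (12).

For a sweep, component $j$ is updated once, from the same initial value $x_j^0$ in both runs. Its new value is the projection of $(1-\omega_j)x_j^0+\omega_jG_j$, with the respective map $G$ evaluated at the current point. Induction along the sweep gives $x\ge\bar x$. The difference $x_j^+-\bar x_j^+$ is zero before this update and is a nonnegative constant afterwards. Hence $s(x)-s(\bar x)$ is nondecreasing along the sweep. Applying (13) at the time of the update proves (12).

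Now average (12) over $B_l$. Using (10), (11), and $\theta+\tau/5\le1$, we obtain
$$
a_l(x)-s(x)\le a_l(\bar x)-s(\bar x)+\Bigl(\theta+\frac\tau5\Bigr)w_l
\le\theta w_l+\frac7{15}\tau h_l.
$$
Therefore
$$
a_l(x)-\tau h_l-s(x)<\theta w_l-\frac{\tau h_l}2\qquad(m<l\le M).\tag{14}
$$
In particular, $w_{l+1}\le r\theta w_l$ for $m<l<M$. Since $w_{m+1}\le rh_m$, it follows that
$$
\theta w_l\le(r\theta)^{l-m}h_m=\Bigl(\frac\theta{1-\tau}\Bigr)^{l-m}h_l.
$$
By (7), the left side of (14) is strictly negative for all $l\ge m+d$. Thus $E_{m+d+1},\dots,E_M$ vanish near every point of the trajectory, and $G^M=G^{m+d}$ there.

A sweep consequently follows the same trajectory under both maps. A subproblem has the same result by uniqueness. In both cases the germs at the result agree. ∎

We now state the main lower bound.

**Theorem 11.** *Let the parameters be as above, and assume (8). For every $(\theta,Q)$-method with $k$ rounds on $K=[0,1]^n$, there is a piecewise affine $f\in\mathcal C_\kappa$ with $x^*\ne0$ such that*
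$$
\mathbb E\|\hat x-x^*\|\ge(1-3\tau)\bigl(q(1-\tau)^2\bigr)^{dk}\|x^*\|.\tag{15}
$$

*Proof.* Fix the random seed of the method. Consider an auxiliary run in which round $i$ is answered using $G^{id}$. Its queries in round $i$ are determined by $B_1,\dots,B_{(i-1)d}$.

Let $\mathcal A$ be the event that, for every $i\le k$, all these queries are $(i-1)d$-typical. Lemma 9 and $k\le M$ give $\Pr(\mathcal A)\ge1-\tau$. On $\mathcal A$, Lemma 10 and induction on the round show that the auxiliary run coincides with the true run.

Put $m=dk$, and condition on $B_1,\dots,B_m$. This fixes the auxiliary output $y$ and the set $U$ of remaining indices. Let $v=\sum_{l>m}h_l\mathbf 1_{B_l}$. The norms $\|v\|$ and $\|v\|_1$ are not random. Choose a unit vector $e$, supported in $U$, of which $y_U$ is a multiple. Then
$$
\|y-x^*\|\ge\|y_U-v\|\ge\|v\|-|\langle v,e\rangle|.
$$
Every component of $v$ in $U$ has expectation $\|v\|_1/|U|$. Hence
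$$
\mathbb E|\langle v,e\rangle|\le\frac{\|v\|_1}{\sqrt{|U|}}
\le\sqrt{\frac{(M-m)b}{n-mb}}\,\|v\|\le\sqrt\rho\,\|v\|\le\tau\|v\|.
$$
Removing the conditioning, we find that the true output satisfies
$$
\mathbb E\|\hat x-x^*\|\ge\Pr(\mathcal A)\|v\|-\tau\|v\|\ge(1-2\tau)\|v\|.
$$
Finally, (7) gives
$$
\frac{\|v\|^2}{\|x^*\|^2}=\frac{\lambda^{2m}-\lambda^{2M}}{1-\lambda^{2M}}\ge(1-\tau)^2\lambda^{2m}.
$$
Thus (15) holds on average over the blocks and the seed. Since $\|x^*\|$ is not random, it holds for at least one choice of the blocks. ∎

**Corollary 12.** *Let $K=[0,1]^n$ and $Q\ge1$.*

*(a) Let $0\le\theta\le1-1/\kappa$ and $0<\varepsilon\le1/4$. Let $k$ be the least number of rounds in which a $(\theta,Q)$-method guarantees expected relative error at most $\varepsilon$ on $\mathcal T_\kappa$. Then (1) holds once $n$ exceeds a fixed polynomial in $\kappa$, $1/\varepsilon$, and $\ln Q$. The same is true on $\mathcal C_\kappa$.*

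*(b) Let $k\ge0$, $0<\tau\le1/4$, and $0\le\theta\le\tau/3$. For all sufficiently large $n$, the best worst-case expected relative error on $\mathcal C_\kappa$ after $k$ rounds lies between $(1-3\tau)(1-\tau)^{2k}q^k$ and $q^k$.*

*Proof.* (a) Take $\tau=1/(8\kappa)$. Then $\ln(1/\lambda)\le4/\kappa$, and
$$
\frac\theta{1-\tau}\le\theta+\tau\le1-\frac78(1-\theta),
\qquad\text{so}\qquad d\le\frac{2\ln(16\kappa)}{1-\theta}.
$$
If a number $k$ of rounds is smaller than the left side of (1), then $\lambda^{dk}\ge\sqrt\varepsilon$. Theorem 11 gives expected relative error at least $\frac{13}{16}\sqrt\varepsilon>\varepsilon$. For these $k$, we have $M=O(\kappa\ln(\kappa/\varepsilon))$ and $h_M\ge\tau\lambda\sqrt\varepsilon$. Hence a polynomial lower bound on $n$ ensures (8).

For the upper bound, run Algorithm 1 with $p=(2\theta-1)^+$, replacing $I$ by $\emptyset$ whenever $|I|>\theta n$. By Hoeffding's inequality for independent variables, a replacement has probability at most $e^{-2n/\kappa^2}$. This is at most $1/(12\kappa)$ when $n\ge\kappa^2\ln(12\kappa)$. The error never increases, and $1+(1-p)(\kappa-1)\le3(1-\theta)\kappa$. By the proof of Theorem 7, each round multiplies the mean square error by at most
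$$
1-\frac1{3(1-\theta)\kappa}+\frac1{12\kappa}\le1-\frac1{4(1-\theta)\kappa}.
$$
This gives the right side of (1), with one query per round.

(b) Here $d=1$. Apply Theorems 7 and 11. ∎

**Remark 13.** If in part (a) we also have $\theta\le\kappa^{-\gamma}$ for a fixed $\gamma>0$, then $d$ is bounded in terms of $\gamma$. The optimal number of rounds is then $\Theta(\kappa\ln(1/\varepsilon))$, with no logarithmic gap. In contrast, for gradient operators in $\mathcal C_\kappa$, the accelerated projected gradient method needs only $O(\sqrt\kappa\ln(\kappa/\varepsilon))$ evaluations [20]. Thus the lack of a merit function, noted in [1, Remark 6], has a real cost.

## 5. Lower Bounds in Fixed Dimension

The dimension in Theorem 11 grows with the accuracy. We now fix $n\ge2$ and consider deterministic $(0,1)$-methods, whose queries we call *evaluations*. In this section the parameters are
$$
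\tau=\frac1{6n},\quad r=q(1-\tau),\quad\lambda=r(1-2\tau),\quad h_i=\lambda^i,\quad
\Delta=\frac{\tau h_n}2,\quad\delta=\frac{q\tau\Delta}{\sqrt n}.
$$
Let $\Lambda=576n^{5/2}$. Since $(1-3\tau)^n\ge1/2$ and $q\ge1/2$,
$$
h_i\ge q^i/2\quad(0\le i\le n),\qquad q^{n-1}/\Lambda\le\delta\le\Delta.\tag{16}
$$

For a permutation $\pi$ of $N$, write $y_i=x_{\pi(i)}$. Define a chain of comparators by $c_0=1-2\tau$ and
$$
c_i=\min\{c_{i-1},\,y_i,\,(1-\tau)h_i\}-\tau h_i,\qquad
F^\pi_{\pi(i)}(x)=r\max\{y_i,c_{i-1}\}.\tag{17}
$$
Let $h^\pi$ be the vector with $h^\pi_{\pi(i)}=h_i$, and let $P$ be the projection onto the small cube $h^\pi+\delta K$. Define the isotone functions
$$
\alpha(x)=\min\Bigl\{1,\frac{\|(x-Px)^+\|_\infty}\Delta\Bigr\},\qquad
\beta(x)=\Bigl(1-\frac{\|(Px-x)^+\|_\infty}\Delta\Bigr)^+.
$$

Let $\mathcal G$ be the set of piecewise affine, isotone, $q$-Lipschitz maps of $\mathbb R^n$ that map $K$ into $K$. The fixed point of such a map lies in $K$ and solves the corresponding problem (4). For $\Gamma\in\mathcal G$, we place a copy of $\Gamma$ in the small cube by setting
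$$
G^{\pi,\Gamma}(x)=F^\pi(x)+\delta\min\Bigl\{\beta(x)\mathbf 1,\ \max\Bigl\{\alpha(x)\mathbf 1,\ \Gamma\Bigl(\frac{Px-h^\pi}\delta\Bigr)\Bigr\}\Bigr\}.\tag{18}
$$

**Lemma 14.** *We have $G^{\pi,\Gamma}\in\mathcal G$. Its fixed point is $h^\pi+\delta\xi$, where $\xi$ is the fixed point of $\Gamma$.*

*Proof.* The map is piecewise affine and isotone by construction. It maps $K$ into $K$, because $F^\pi(K)\subseteq[0,r]^n$ and $\delta\le1-r$.

Sorting a pair is nonexpansive. With primes denoting values at $x'$, it follows that
$$
|\max\{y_i,c_{i-1}\}-\max\{y_i',c_{i-1}'\}|^2+|c_i-c_i'|^2
\le|y_i-y_i'|^2+|c_{i-1}-c_{i-1}'|^2.
$$
Summing over $i$ shows that $F^\pi$ is $r$-Lipschitz.

Consider the cube $Z=\{x:\|x-Px\|_\infty\le\Delta\}$. Outside its interior, $\alpha=1$ or $\beta=0$. There $G^{\pi,\Gamma}$ equals $F^\pi+\delta\beta\mathbf 1$, whose Lipschitz constant is at most $r+\delta\sqrt n/\Delta=q$.

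On $Z$ we have $|y_i-h_i|\le2\Delta\le\tau h_i$. Induction in (17) gives $c_{i-1}=(1-2\tau)h_{i-1}=h_i/r\ge y_i$, so $F^\pi=h^\pi$ on $Z$. For $x,x'\in Z$, therefore,
$$
\|G^{\pi,\Gamma}(x)-G^{\pi,\Gamma}(x')\|^2
\le q^2\|Px-Px'\|^2+\frac{n\delta^2}{\Delta^2}\|(x-Px)-(x'-Px')\|^2.
$$
This is at most $q^2\|x-x'\|^2$, since $P$ is firmly nonexpansive. Splitting a segment at the boundary of $Z$ proves the global Lipschitz bound.

Finally, on $h^\pi+\delta K$ we have $\alpha=0$ and $\beta=1$. There (18) equals $h^\pi+\delta\Gamma((x-h^\pi)/\delta)$, which identifies the fixed point. ∎

**Lemma 15.** *Let $1\le t<n$, and suppose that $x_{\pi(t)}\le x_{\pi(i)}$ for all $i>t$. Then the germ of $G^{\pi,\Gamma}$ at $x$ is determined by $x$ and $\pi(1),\dots,\pi(t)$.*

*Proof.* For $i>t$ we have $c_{i-1}\le c_t<y_t\le y_i$. Thus, near $x$, the map $F^\pi$ multiplies each component outside $\{\pi(1),\dots,\pi(t)\}$ by $r$. Its remaining components involve only $\pi(1),\dots,\pi(t)$.

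If $y_t<h_t-\Delta$, then $\beta=0$ near $x$, and the second term in (18) vanishes. Otherwise, for each $i>t$, the bound $h_t-h_i\ge2\tau h_n=4\Delta$ gives
$$
y_i\ge h_i+3\Delta>h_i+\delta+\Delta.
$$
Such an $i$ exists because $t<n$. Hence, near $x$, we have $\alpha=1$, and the second term in (18) equals
$$
\delta\Bigl(1-\Delta^{-1}\max_{i\le t}(h_i-y_i)^+\Bigr)^+\mathbf 1.
$$
This also involves only $\pi(1),\dots,\pi(t)$. ∎

**Theorem 16.** *Let $n\ge2$, $\kappa\ge2$, $k\ge0$, and $K=[0,1]^n$. For every deterministic method using $k$ evaluations, there is a piecewise affine $f\in\mathcal C_\kappa$ with $x^*\neq0$ such that*
$$
\|\hat x-x^*\|\ge q^k\Lambda^{-1-k/(n-1)}\|x^*\|.\tag{19}
$$

*Proof.* We show by induction on $k$ that some map of the form (18) forces an absolute error of at least
$$
\eta_k=\frac{q^k\Lambda^{-k/(n-1)}}{17n}.
$$
This suffices, because $0<\|x^*\|\le\sqrt n$ and $17n^{3/2}\le\Lambda$.

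At evaluation $t\le n-1$, choose $\pi(t)$ to be an unassigned index at which the query point is smallest. Answer with the germ given by Lemma 15. These answers are correct for every completion of $\pi$ and every $\Gamma\in\mathcal G$.

If $k\le n-2$, take $\Gamma=0$ and two completions that differ by exchanging $\pi(k+1)$ and $\pi(k+2)$. The method returns the same output for both, while the solutions are at distance $\sqrt2\,h_{k+1}(1-\lambda)$. By (16) and $1-\lambda\ge2\tau$, one of the two errors is at least $q^k/(12\sqrt2\,n)\ge\eta_k$.

If $k\ge n-1$, the first $n-1$ evaluations determine $\pi$ and leave $\Gamma$ free. By (18), a later evaluation at $x$ can be answered from the germ of $\Gamma$ at $(Px-h^\pi)/\delta$. The rest of the method, with output $(\hat x-h^\pi)/\delta$, is therefore a method for $\Gamma$ with $k-n+1$ evaluations. By induction, Lemma 14, and (16), some $\Gamma$ forces an error of at least $\delta\eta_{k-n+1}\ge\eta_k$. ∎

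**Corollary 17.** *Let $0<\varepsilon\le\Lambda^{-2}$. A deterministic method needs*
$$
\Omega\bigl(\min\{\kappa,n/\ln n\}\ln(1/\varepsilon)\bigr)
$$
*evaluations to guarantee relative error $\varepsilon$ on $\mathcal C_\kappa$, and hence on $\mathcal T_\kappa$. If $\kappa\le n/\ln n$, the projected Jacobi method is optimal among these methods on both classes, up to an absolute constant factor.*

*Proof.* Inequality (19) requires
$$
k\Bigl(\frac2\kappa+\frac{\ln\Lambda}{n-1}\Bigr)\ge\frac12\ln\frac1\varepsilon.
$$
By Theorem 7, $\lceil2\kappa\ln(1/\varepsilon)\rceil$ Jacobi steps suffice. ∎

In particular, finite termination as in [1] has no counterpart in terms of linearizations. No number of evaluations depending only on $n$ and $\kappa$ lets a deterministic method find the exact solution, even for piecewise affine operators.

## 6. Concluding Remarks

We have shown that T-monotonicity does not provide the acceleration available for gradient operators. In high dimension, exact solves on a fraction $\theta\le1-1/\kappa$ of the unknowns reduce the effective condition number from $\kappa$ to order $(1-\theta)\kappa$. Randomization, parallel queries, derivatives, and overrelaxation cannot improve on this by more than a factor $O(\ln\kappa)$.

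These are worst-case statements. The hard operators are nonsymmetric and nonlocal, so they do not exclude faster methods for particular discretizations, such as the test problem in [1]. We have also not determined whether the factor $\ln\kappa$ in (1) can be removed for fixed $\theta>0$, or whether $n/\ln n$ in Corollary 17 can be replaced by $n$.
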